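\documentclass[abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}
\addtokomafont{disposition}{\rmfamily}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\bu}{\mathbf u}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cons}{\mathrm{cons}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Multi-Class Lipschitz Learning on Sparse Graphs:\\
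The Limit Is Not a Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For real-valued labels and a diverging number of neighbors, the Lipschitz learning
functional on a geometric graph is known to $\Gamma$-converge to a constant multiple of
$\|\nabla u\|_{L^\infty}$. We ask whether one constant still describes the limit when the
labels are vectors and the mean degree stays bounded. The answer is no.

On a supercritical random geometric graph of intensity $\rho$ in $\R^d$ the $\Gamma$-limit is
$\esssup N_\rho(Du)$ for an orthogonally invariant matrix norm $N_\rho$. Our main result is
that on an orthogonal projection of rank $k$ the deficit $1-N_\rho$ has exact order
$\rho^{-2/(d-k+2)}$. For every sufficiently large $\rho$ the norm is therefore not a multiple
of the operator norm, although the graph distance is asymptotically Euclidean. The proof rests
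on a rigidity estimate for the sparse network of edges of almost maximal length. As an
application we give a problem with three labeled points for which no limit of discrete
minimizers is a minimal Lipschitz extension.

\medskip\noindent\textbf{Keywords:} Lipschitz learning, vector-valued labels, continuum limit,
Gamma-convergence, random geometric graphs, first-passage percolation, rigidity

\smallskip\noindent\textbf{AMS Subject Classification:} 49J45, 60K35, 35B27, 35R02, 68T05
\end{abstract}

\tableofcontents

\section{Introduction}

In graph-based semi-supervised learning one is given a graph whose vertex set $V$ consists of
data points, together with labels $g$ on a small subset $\cO$. Lipschitz learning \cite{KRSS}
fills in the missing labels by making the largest difference along an edge as small as
possible. Two classes can be encoded by real numbers. For $m$ classes one takes the unit vectors
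of $\R^m$ as labels, and measuring differences in the Euclidean norm leads to
\begin{equation}\label{eq:LL}
\min_{\bu:V\to\R^m}\ \max_{x\sim y}|\bu(x)-\bu(y)|\quad\text{subject to }\bu=g\text{ on }\cO.
\end{equation}
On a fixed graph this problem was studied in \cite{SS,BHNS}.

For $m=1$, Roith and Bungert \cite{RB} determined the continuum limit of \eqref{eq:LL}. If edges
have length of order $s_n$ and the data fill the domain up to a distance $r_n=o(s_n)$, the
$\Gamma$-limit is $\sigma_\eta\|\nabla u\|_{L^\infty}$. All that remains of the graph is the
number $\sigma_\eta$, which is computed from the kernel $\eta$ defining the edge weights and
does not influence the minimizers.

The condition $r_n=o(s_n)$ forces the number of neighbors to diverge. Suppose that one keeps the
mean degree fixed instead. The graph distance of a random geometric graph is still
asymptotically a multiple of the Euclidean distance \cite{YCG,DGM}, and the functional in
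\eqref{eq:LL} is exactly the Lipschitz constant for the graph distance. This suggests that only
the value of $\sigma_\eta$ changes, whatever the dimension of the labels.

The purpose of this paper is to show that this is false for $m\ge2$ and to determine what
happens instead. The constant is replaced by a norm on matrices which is sensitive to the number
of directions that are stretched at the same time, and the minimizers change.

\subsection{Assumptions and Main Results}

Let $d\ge2$ and let $X$ be a Poisson point process of intensity $\rho$ in $\R^d$. Two points of
$X$ are \emph{neighbors} if their distance is at most one. This corresponds to the kernel
$\eta=\ind_{[0,1]}$, for which $\sigma_\eta=1$. We assume that $\rho$ exceeds the percolation
threshold $\rho_c$, so that the graph almost surely has a unique infinite component $\cC$.

Let $\Omega\subset\R^d$ be open, bounded and convex, let $s_n\downarrow0$, and put
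$\Omega_n:=s_n\cC\cap\Omega$. For $\bu:\Omega_n\to\R^m$ we define
\[
E_n(\bu):=\frac1{s_n}\max\{|\bu(x)-\bu(y)|:\ x,y\in\Omega_n,\ |x-y|\le s_n\}.
\]
As in \cite{RB} we identify $\bu$ with $\bu\circ p_n\in L^\infty(\Omega;\R^m)$, where
$p_n:\Omega\to\Omega_n$ is a closest point projection, and set $E_n=\infty$ on all other
functions. The labels are given by a map $g:\cO\to\R^m$ on a non-empty finite set
$\cO\subset\Omega$. The constrained functional $E_{n,\cons}$ equals $E_n$ if
$\bu(p_n(o))=g(o)$ for all $o\in\cO$, and $\infty$ otherwise.

We write $|A|$ for the operator norm of a matrix and $P_k:\R^d\to\R^k$ for the projection onto
the first $k$ coordinates. In Definition~\ref{def:N} we introduce a deterministic norm $N_\rho$
on $\R^{m\times d}$, which depends only on the singular values of its argument. The continuum
functional is
\[
\cE(u):=\esssup_{x\in\Omega}N_\rho(Du(x))\quad\text{if }u\in W^{1,\infty}(\Omega;\R^m),
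\qquad \cE(u):=\infty\quad\text{otherwise},
\]
and $\cE_\cons$ is its restriction to maps with $u=g$ on $\cO$, extended by $\infty$.

\paragraph{Main results}
The first theorem identifies the limit. The second one, which is the core of the paper,
describes the norm.

\begin{theorem}[Continuum limit]\label{thm:gamma}
Let $\rho>\rho_c$. Almost surely, $E_{n,\cons}$ $\Gamma$-converges to $\cE_\cons$, both in
$L^\infty$ and in $L^\infty_{\mathrm{loc}}$. Any sequence with
$E_{n,\cons}(u_n)-\inf E_{n,\cons}\to0$ is relatively compact in $L^\infty_{\mathrm{loc}}$, its
cluster points minimize $\cE_\cons$, and its energies converge to $\min\cE_\cons$.
\end{theorem}

\begin{theorem}[One exponent for each rank]\label{thm:rates}
There are $c,C,\rho_0>0$, depending only on $d$, such that for $\rho\ge\rho_0$ and $1\le k\le d$
\[
c\,\rho^{-\frac{2}{d-k+2}}\ \le\ 1-N_\rho(P_k)\ \le\ C\,\rho^{-\frac{2}{d-k+2}},
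\]
and
\begin{equation}\label{eq:strict}
N_\rho(P_1)<N_\rho(P_2)<\dots<N_\rho(P_d)<1.
\end{equation}
The same two-sided bound, with $c$ depending on $A$, holds for $1-N_\rho(A)/|A|$ whenever the
largest singular value of $A\neq0$ has multiplicity $k$.
\end{theorem}

For $m=1$ we have $N_\rho=N_\rho(P_1)|\cdot|$, so all limits of discrete minimizers are minimal
Lipschitz extensions of $g$. The third theorem shows that for vector-valued labels it can happen
that none of them is.

\begin{theorem}[Failure of minimal Lipschitz extension]\label{thm:fail}
Let $\rho\ge\rho_0$. Assume that $\cO$ is not contained in a line and that
$|g(o)-g(o')|=L|o-o'|$ for some $L>0$ and all $o,o'\in\cO$. Then $g$ has an $L$-Lipschitz
extension, but almost surely every cluster point $u$ of minimizers of $E_{n,\cons}$ satisfies
$\Lip(u)>L$.
\end{theorem}

\begin{example}
Theorem~\ref{thm:fail} applies to three classes with labels $e_1,e_2,e_3\in\R^3$, placed at the
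corners of an equilateral triangle, in any dimension $d\ge2$.
\end{example}

\begin{remark}[Origin of the exponents]
A vertex has about $\rho\,\delta^{(d-k+2)/2}$ edges $z$ with $|P_kz|\ge1-\delta$.
Theorem~\ref{thm:rates} says that one can improve on the linear map $P_k$ by an amount $\delta$
as long as this number is small, and that one cannot once it is a large constant. In particular,
no logarithm is lost, although at that degree a positive fraction of the vertices has no such
edge at all.
\end{remark}

\subsection{Related Work}

Our starting point is \cite{RB}, from which we take the functional and the use of the closest
point projection. For real labels, convergence of graph infinity harmonic functions was proved
by Calder \cite{Cal}. Bungert, Calder and Roith obtained rates \cite{BCR1} and reached degrees
of logarithmic size \cite{BCR2}. These three works use comparison principles, which are not
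available for vector-valued maps. At bounded degree, the planar Dirichlet energy was treated by
Braides and Caroccia \cite{BC}; there the limit is a multiple of the continuum Dirichlet energy.

The existence of a time constant for the graph distance on $\cC$ is due to Yao, Chen and Guo
\cite{YCG}. Dubin, Gorski and Michelen \cite{DGM} recently proved Gromov--Hausdorff convergence
of the giant component, also on manifolds. The time constant equals $1/N_\rho(P_1)$, see
Remark~\ref{rem:time}. The case $k=1$ of Theorem~\ref{thm:rates} is thus a statement about
distances. In the plane its exponent appears in the work of D\'iaz, Mitsche, Perarnau and
P\'erez-Gim\'enez \cite{DMPP}, see also \cite{DDHM}, and we claim no new idea for this case. To
our knowledge, the cases $k\ge2$ have not been considered before.

Supremal functionals were homogenized in \cite{BGP,AS} for scalar functions and in \cite{DEZ}
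for vector-valued functions in periodic media. Convex constraints in random media are covered by
\cite{DG}. Our proof of Theorem~\ref{thm:gamma} adapts the methods of this theory. The definition
of $N_\rho$ is a vectorial version of cocycle formulas for the time constant \cite{Kri}, and the
liminf inequality uses stochastic two-scale convergence in the sense of \cite{ZP}.

One can view $1/N_\rho(I)$ as the largest uniform dilation of a network in which every edge is a
string of length one. Whether random networks can carry tension is studied for other models in
\cite{MRV}. Our estimate uses symmetrization and contraction in a way inspired by the bound of
Rudelson and Vershynin \cite{RV} for the cut norm of random submatrices.

\subsection{Outline}

Section~\ref{sec:back} collects probabilistic tools. In Section~\ref{sec:gamma} we construct
$N_\rho$ and prove Theorem~\ref{thm:gamma}. Section~\ref{sec:rigid} contains the main estimate,
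$N_\rho(I)\ge1-C/\rho$. Theorem~\ref{thm:rates} is completed in Section~\ref{sec:rates} and
Theorem~\ref{thm:fail} is proved in Section~\ref{sec:app}.

\section{Mathematical Background}\label{sec:back}

\subsection{The Graph Distance}

Let $p:\R^d\to\cC$ be a closest point projection and let $T(x,y)$ be the graph distance between
$p(x)$ and $p(y)$. We use the following estimates from \cite{YCG}, in the form of
\cite[Lem.~2.2 and 2.3]{CLHJV}. There are $c,C>0$, depending on $d$ and $\rho>\rho_c$, such that
\begin{equation}\label{eq:tails}
\P(|p(0)|>t)\le Ce^{-ct}\ \ (t>0),\qquad \P(T(0,x)\ge t)\le Ce^{-ct}\ \ (t>C|x|).
\end{equation}

\begin{lemma}\label{lem:dist}
There is $C=C(d,\rho)$ such that almost surely, for all large $R$ and all $x,y\in B_R$,
\[
|p(x)-x|\le C\log R,\qquad T(x,y)\le C(|x-y|+\log R).
\]
\end{lemma}
\begin{proof}
It suffices to consider integers $R$. For $x,y\in R^{-4}\Z^d\cap B_{2R}$ both bounds follow from
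\eqref{eq:tails} and the Borel--Cantelli lemma, and the first one extends to all $x\in B_R$. The
expected number of pairs in $X\cap B_{3R}$ at distance less than $R^{-3}$ is $O(R^{-2d})$, so
eventually there are none. Then for $x\in B_R$ we have $p(x)=p(x')$, where $x'$ is a grid point
closest to $p(x)$. This gives the second bound.
\end{proof}

\subsection{Sums over Poisson Processes}

Let $Y$ be a Poisson process with intensity between $\rho/2$ and $\rho$, and let $\mathsf k$ be a
function with $\|\mathsf k\|_{L^1}\le b$ and $\sup|\mathsf k|\le b/t$. Put
$S=\rho^{-1}\sum_{y\in Y}\xi_y\mathsf k(y)$, where the $\xi_y$ are either all equal to one or
independent uniform signs. The summands are bounded by $b/(\rho t)$, the variance by
$b^2/(\rho t)$, and $\E|S|\le b$. By Bernstein's inequality, for every $a>0$ there are $c,C>0$,
depending only on $a$ and $b$, with
\begin{equation}\label{eq:bern}
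\P(|S-\E S|>a)+\E(|S-\E S|-a)_+\le Ce^{-c\rho t}.
\end{equation}
We also need a version of the symmetrization and contraction principles \cite{LT}.

\begin{lemma}\label{lem:contr}
Let $Y$ and $\hat Y$ be Poisson processes with finite diffuse intensity measures $\nu$ and
$2\nu$, and let the points of $\hat Y$ carry independent uniform signs $\xi_x$. Let
$(a_f,b_f)_f$ be a countable, uniformly bounded family of functions $a_f$ and numbers $b_f$, and
let $\Phi:\R\to\R$ be $1$-Lipschitz. Then
\[
\E\sup_f\Big[\sum_{x\in Y}\Phi(a_f(x))-\int\Phi(a_f)\dd\nu-b_f\Big]
\le\E\sup_f\Big[\sum_{x\in\hat Y}\xi_xa_f(x)-b_f\Big].
\]
\end{lemma}
\begin{proof}
The points of $\hat Y$ with either sign form two independent copies of $Y$. By Jensen's
inequality the left side is therefore at most $\E\sup_f[\sum_{\hat Y}\xi_x\Phi(a_f(x))-b_f]$. We
condition on $\hat Y$ and remove $\Phi$ at one point $x$ at a time. If $B_f$ collects the other
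terms and $\alpha_f=a_f(x)$, the average over $\xi_x$ equals
\[
\tfrac12\sup_{f,f'}\big[\Phi(\alpha_f)-\Phi(\alpha_{f'})+B_f+B_{f'}\big]
\le\tfrac12\sup_{f,f'}\big[|\alpha_f-\alpha_{f'}|+B_f+B_{f'}\big].
\]
By symmetry in $f,f'$ the absolute value can be dropped, which gives the same average without
$\Phi$.
\end{proof}

\section{\texorpdfstring{$\Gamma$}{Gamma}-Convergence and Compactness}\label{sec:gamma}

In this section $\rho>\rho_c$ is fixed and constants may depend on it.

\subsection{The Limit Norm}

Let $\tau_x$ be the shift $X\mapsto X-x$. A \emph{cocycle} is a family $(U_x)_{x\in\Q^d}$ of
$\R^m$-valued measurable functions of $X$ such that $U_{x+y}=U_x+U_y\circ\tau_x$ almost surely.

\begin{definition}\label{def:N}
For $A\in\R^{m\times d}$ let $N_\rho(A)$ be the infimum of all $\lambda\ge0$ for which there is
a cocycle with $|U_x|\le\lambda T(0,x)$ and $\E U_x=Ax$ for all $x\in\Q^d$.
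\end{definition}

Cocycles can be added and composed with linear maps $B:\R^m\to\R^{m'}$. The choice
$U_x=A(p(x)-p(0))$ is admissible with $\lambda=|A|$, and every admissible $\lambda$ satisfies
$|Ae_i|\le\lambda\E T(0,e_i)$. Hence $N_\rho$ is a norm, and
\begin{equation}\label{eq:ideal}
N_\rho(A)\le|A|,\qquad N_\rho(BA)\le|B|\,N_\rho(A).
\end{equation}
We call $\bu:\cC\to\R^m$ \emph{$\lambda$-Lipschitz} if $|\bu(x)-\bu(y)|\le\lambda$ for all
neighbors $x,y$. It has \emph{slope} $A$ if $\bu(x)=Ax+o(|x|)$ as $|x|\to\infty$.

\begin{lemma}[Correctors]\label{lem:corr}
For each $A$ there is almost surely an $N_\rho(A)$-Lipschitz map $\bu_A:\cC\to\R^m$ of slope $A$.
Its increments are stationary, jointly with $X$, under rational shifts.
\end{lemma}
\begin{proof}
By weak compactness in $L^2(\P)$ and a diagonal argument, the infimum in Definition~\ref{def:N}
is attained by a cocycle $U$. Then $|U_x-U_y|\le N_\rho(A)T(x,y)$ for all rational $x,y$. Every
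point of $\cC$ is of the form $p(x)$ with $x$ rational, so $\bu_A(p(x)):=U_x$ defines an
$N_\rho(A)$-Lipschitz map with stationary increments. Birkhoff's theorem gives $U_{nx}/n\to Ax$
for each $x\in\Q^d$. Applying this to a fine finite net of the unit sphere and using
Lemma~\ref{lem:dist}, we see that $\bu_A$ has slope $A$.
\end{proof}

\subsection{Discrete to Continuum Convergence}

Let $K\subset\Omega$ be compact and $E_n(u_n)\le\lambda$. By Lemma~\ref{lem:dist}, for large $n$
we have $p_n(x)=s_np(x/s_n)$ on $K$, up to ties. If $x,y\in K$ and
$|x-y|\le c\operatorname{dist}(K,\partial\Omega)$, then a shortest path in $s_n\cC$ between
$p_n(x)$ and $p_n(y)$ is too short to leave $\Omega$. For such points
\begin{equation}\label{eq:equi}
|u_n(x)-u_n(y)|\le\lambda s_nT(x/s_n,y/s_n)\le C\lambda\big(|x-y|+s_n|\log s_n|\big).
\end{equation}

\begin{lemma}[liminf inequality]\label{lem:liminf}
Almost surely, $\liminf_nE_n(u_n)\ge\cE(u)$ holds for all $u$ and all sequences $u_n\to u$ in
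$L^\infty_{\mathrm{loc}}(\Omega;\R^m)$.
\end{lemma}
\begin{proof}
Fix a countable algebra of events which generates the $\sigma$-algebra of $X$ and is invariant
under rational shifts. Let $\mathcal D$ be the countable set of $\Q^m$-valued simple functions
over it. By the ergodic theorem, almost surely the average of $x\mapsto F(\tau_xX)$ over
$Q/s_n$ tends to $\E F$, for every cube $Q$ and every $F=T(0,y)|\phi|$ with $y\in\Q^d$,
$\phi\in\mathcal D$. We fix such a realization, for which Lemma~\ref{lem:dist} holds as well.

Suppose that $E_n(u_n)\le\lambda$ along a subsequence. By \eqref{eq:equi} and convexity of
$\Omega$ the limit $u$ is Lipschitz. Let $Q\subset\Omega$ be a closed cube, $Q_n=Q/s_n$ and
$V_n(x)=u_n(s_nx)/s_n$. By \eqref{eq:equi} we can pass to a subsequence along which all limits
\[
\Lambda_y(\phi):=\lim_n\frac1{|Q_n|}\int_{Q_n}\big(V_n(x+y)-V_n(x)\big)\cdot\phi(\tau_xX)\dd x,
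\qquad y\in\Q^d,\ \phi\in\mathcal D,
\]
exist, and $|\Lambda_y(\phi)|\le\lambda\E[T(0,y)|\phi|]$. By $L^1$--$L^\infty$ duality,
$\Lambda_y(\phi)=\E[U_y\cdot\phi]$ for some $U_y$ with $|U_y|\le\lambda T(0,y)$. Shifting $Q_n$
by a fixed vector changes the averages by $O(s_n|\log s_n|)$. Hence
$\Lambda_{y+y'}(\phi)=\Lambda_y(\phi)+\Lambda_{y'}(\phi\circ\tau_{-y})$, which says that $U$ is
a cocycle. Constant $\phi$ give
\[
\E U_y=\lim_n\frac1{s_n|Q|}\Big(\int_{Q+s_ny}u_n\dd x-\int_Qu_n\dd x\Big).
\]
Only a set of volume $O(s_n)$ contributes, so we may replace $u_n$ by $u$. Thus $\E U_y=A_Qy$,
where $A_Q$ is the mean of $Du$ over $Q$, and $N_\rho(A_Q)\le\lambda$. Shrinking $Q$ to a
Lebesgue point of $Du$ finishes the proof.
\end{proof}

Applied to $u_n=s_n\bu(\cdot/s_n)$, the lemma shows that almost surely, for all $A$ and $\lambda$,
\begin{equation}\label{eq:char}
\text{if some $\lambda$-Lipschitz map on $\cC$ has slope $A$, then }N_\rho(A)\le\lambda.
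\end{equation}
Since the law of $X$ is invariant under orthogonal maps $O$, \eqref{eq:char} and
Lemma~\ref{lem:corr} yield $N_\rho(AO)=N_\rho(A)$. In view of \eqref{eq:ideal}, $N_\rho(A)$
depends only on the non-zero singular values of $A$, and
\begin{equation}\label{eq:mult}
N_\rho(A)\ge|A|\,N_\rho(P_k)\quad\text{if the largest one has multiplicity at least }k.
\end{equation}

\begin{lemma}[limsup inequality]\label{lem:limsup}
Almost surely, for every $u$ with $\cE_\cons(u)<\infty$ there are $u_n\to u$ in
$L^\infty(\Omega;\R^m)$ with $\limsup_nE_{n,\cons}(u_n)\le\cE(u)$.
\end{lemma}
\begin{proof}
Let $\lambda=\cE(u)$. We first ignore the labels. Dilating about a point of $\Omega$ and
mollifying, we approximate $u$ uniformly by maps which are smooth near $\overline\Omega$ and
satisfy $N_\rho(Du)\le\lambda$ there. So we may assume that $u$ is such a map.

For small $\delta>0$ take a finite partition of unity $(\phi_i)$ on $\overline\Omega$ with
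$\operatorname{supp}\phi_i\subset B_\delta(x_i)$ and
$\sum_i|\phi_i(x)-\phi_i(y)|\le C|x-y|/\delta$. Choose rational matrices with
$|A_i-Du(x_i)|\le\delta$ and put, on $\Omega_n$,
\[
\bu_n^i(x):=u(x_i)-A_ix_i+s_n\bu_{A_i}(x/s_n),\qquad\bu_n:=\sum_i\phi_i\bu^i_n.
\]
By Lemma~\ref{lem:corr} we have $|\bu^i_n-u|\le C\delta^2$ on $B_{2\delta}(x_i)$ for large $n$.
Since
\[
\bu_n(y)-\bu_n(x)=\sum_i\phi_i(y)\big(\bu^i_n(y)-\bu^i_n(x)\big)
+\sum_i\big(\phi_i(y)-\phi_i(x)\big)\big(\bu_n^i(x)-u(x)\big),
\]
we get $E_n(\bu_n)\le\lambda+C\delta$. Moreover, $p_n\to\mathrm{id}$ uniformly on $\Omega$ by
Lemma~\ref{lem:dist}. A diagonal argument gives a recovery sequence for $E_n$.

To restore the labels, add $\sum_{o\in\cO}\zeta_o\,(g(o)-\bu_n(p_n(o)))$ to this sequence, where
$\zeta_o$ is a fixed smooth function which equals one near $o$ and vanishes near the other
labeled points. Both the supremum and the energy of this term tend to zero.
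\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
By \eqref{eq:equi} the constraint passes to the limit along sequences of bounded energy, so
Lemmas~\ref{lem:liminf} and \ref{lem:limsup} give $\Gamma$-convergence in both topologies. By
\eqref{eq:equi}, the constraint, and the Arzel\`a--Ascoli argument, sequences on which
$E_{n,\cons}$ is bounded are relatively compact in $L^\infty_{\mathrm{loc}}$. Convergence of
minima and of almost minimizers is the standard consequence of these two facts, see \cite{RB}.
\end{proof}

Compactness is only local because small pieces of $\Omega_n$ near $\partial\Omega$ may be
connected to the rest only through the complement of $\Omega$.

\section{Rigidity of the Network of Long Edges}\label{sec:rigid}

This section is devoted to the following estimate.

\begin{proposition}\label{prop:rigid}
There is $C=C(d)$ such that $N_\rho(I)\ge1-C/\rho$ for all sufficiently large $\rho$.
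\end{proposition}

If $\bu:\cC\to\R^d$ is $1$-Lipschitz, the displacement $v=\bu-\mathrm{id}$ satisfies
\begin{equation}\label{eq:cable}
(y-x)\cdot\big(v(y)-v(x)\big)\le1-|y-x|\qquad\text{for all neighbors }x,y,
\end{equation}
since the left side is at most $|y-x|-|y-x|^2$. This inequality is preserved if we multiply $v$
by a number in $[0,1]$ or subtract a \emph{rigid motion}, by which we mean in this section an
affine map with skew-symmetric gradient. We will show that the local distance $H$ of $v$ from the
rigid motions satisfies $H\le\frac12H+C/\rho$, and that the macroscopic dilation is controlled by
the same quantities. All errors must therefore be either small multiples of $H$ or of mean
$O(1/\rho)$.

\paragraph{Notation}
Let $Q_j=[-j,j]^d$ and $\mu=\rho^{-1}\sum_{x\in X}\delta_x$, and let $\sigma$ be the uniform
probability measure on the unit sphere. We fix a smooth radial probability density $\psi$
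supported in the unit ball, and write $\psi_\ell=\ell^{-d}\psi(\cdot/\ell)$ and
$f_\ell=\psi_\ell*(f\mu)$ for functions $f$ on $X$. A dyadic number is an integer power of two.

From now on $c,C$ depend only on $d$. Constants $c_*,C_*$ may also depend on auxiliary
parameters such as $\kappa$ and $\ell$, but not on $\rho$, $t$ or $v$. By $o(1)$ we denote
deterministic quantities which tend to zero as $\rho\to\infty$ with these parameters fixed. The
letter $Z$ stands for non-negative random variables, not depending on $v$, with
$\E Z\le C_*/\rho$.

Let $M=\lceil\rho^{1/(4d)}\rceil$. We call $X$ \emph{regular} in a cube with integer vertices if
every cell $q$ of the grid $M^{-1}\Z^d$ in it satisfies $|\mu(q)/|q|-1|\le1/M$. For a given cell
this fails with probability at most $Ce^{-c\sqrt\rho}$. If $X$ is regular in $Q_5$, then for every
cube $Q\subset Q_5$ with integer vertices and every Lipschitz function $\phi$
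\begin{equation}\label{eq:reg}
\Big|\int_Q\phi\dd\mu-\int_Q\phi\dd x\Big|\le o(1)\big(\sup|\phi|+\Lip(\phi)\big).
\end{equation}

\subsection{Averages over Thin Shells}

For a bounded measurable function $\varphi$ on the sphere and $0<t\le\ell\le1/4$ let
\[
S^\varphi_{t,\ell}f(x):=\int\varphi(\theta)\,f_\ell\big(x+(1-t)\theta\big)\dd\sigma(\theta).
\]
The value $S^\varphi_{t,t}f(x)$ involves only neighbors of $x$ at distance at least $1-2t$, of
which there are about $\rho t$. We compare it with the smooth average $S^\varphi_{t,\ell}f$,
simultaneously for all $f$.

\begin{lemma}[Sampling]\label{lem:sample}
Given $\varphi$ and $\kappa\in(0,1)$ there is $\ell_0>0$ such that for $0<t\le\ell\le\ell_0$ the
random variable
\[
Y_t:=\sup_f\Big[\int\big(|S^\varphi_{t,t}f-S^\varphi_{t,\ell}f|-\kappa\big)_+\dd\mu
-\kappa\int|f|\dd\mu\Big]\ge0
\]
satisfies $\E Y_t\le C_*e^{-c_*\rho t}$. The supremum is over all $f:X\to[-1,1]$ vanishing
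outside $Q_5$.
\end{lemma}
\begin{proof}
Let $\nu$ be the image of $\varphi\sigma$ under dilation by $1-t$ and put
$\mathsf k=\nu*(\psi_t-\psi_\ell)$. The difference of the two averages at $x$ is
$\int\mathsf k(y-x)f(y)\dd\mu(y)$. We have $\mathsf k(0)=0$, $\|\mathsf k\|_{L^1}\le C_*$ and
$\sup|\mathsf k|\le C_*/t$. Mecke's formula gives $\E Y_t\le|Q_5|\|\mathsf k\|_{L^1}$, so we may
assume that $\rho t$ is large.

Let $\mathsf K=\mathsf k*\check{\mathsf k}$, where the check denotes reflection. Then
$\sup|\mathsf K|\le C_*/t$. Since $d\ge2$, the measure $\sigma*\sigma$ is absolutely continuous.
Hence $\nu*\check\nu$ is the dilate by $1-t$ of a fixed function in $L^1$, and
\[
\|\mathsf K\|_{L^1}\le2\|\nu*\check\nu*(\psi_t-\psi_\ell)\|_{L^1}\le\kappa^2/8
\]
if $\ell_0$ is small, by continuity of translations in $L^1$.

Split $X$ by fair coin flips into independent Poisson processes $X^1,X^2$. Put
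$\mu_i=\frac2\rho\sum_{x\in X^i}\delta_x$, $Df(x)=\int\mathsf k(y-x)f(y)\dd\mu_2(y)$ and
$\Phi(s)=(|s|-\kappa)_+$. Given $X$, each $\mu_i$ has mean $\mu$, and $Df(x)$ does not depend on
the coin at $x$. As $\Phi$ is convex, Jensen's inequality gives
$\E Y_t\le\mathrm I+\mathrm{II}$, where
\begin{align*}
\mathrm I&=\E\sup_f\Big[\int\Phi(Df)\dd\mu_1-\int\Phi(Df)\dd x-\frac\kappa2\int|f|\dd\mu_2\Big],\\
\mathrm{II}&=\E\sup_f\Big[\int\Phi(Df)\dd x-\frac\kappa2\int|f|\dd\mu_2\Big].
\end{align*}
Only the values of $f$ on $X^2$ matter here, and we may take them rational. We condition on $X^2$
and apply Lemma~\ref{lem:contr} to $X^1\cap Q_7$. With
$W(y)=\frac2\rho\sum_{x\in\hat Y}\xi_x\mathsf k(y-x)$ we obtain
\[
\mathrm I\le\E\sup_f\int\Big(Wf-\frac\kappa2|f|\Big)\dd\mu_2
=\int_{Q_5}\E\big(|W(y)|-\kappa/2\big)_+\dd y\le C_*e^{-c_*\rho t}
\]
by \eqref{eq:bern}. For the second term we use $\Phi(s)\le s^2/\kappa$ and
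\[
\int(Df)^2\dd x=\iint\mathsf K(y-y')f(y)f(y')\dd\mu_2(y)\dd\mu_2(y')
\le\int|f|\,(|\mathsf K|*\mu_2)\dd\mu_2.
\]
Thus $\mathrm{II}\le\kappa^{-1}\E\int_{Q_5}(|\mathsf K|*\mu_2-\kappa^2/2)_+\dd\mu_2$. By Mecke's
formula, at a point of $X^2$ the quantity $|\mathsf K|*\mu_2$ is the sum of
$2|\mathsf K(0)|/\rho\le C_*/(\rho t)\le\kappa^2/8$ and a Poisson sum of mean at most
$\kappa^2/8$. Another application of \eqref{eq:bern} concludes the proof.
\end{proof}

\subsection{Local Estimates}

Let $\mathcal V$ be the set of maps $v:X\cap Q_5\to\R^d$ which satisfy $|v|\le1$ and
\eqref{eq:cable}. We extend them by zero and write $h=h(v)=\int|v|\dd\mu$. A large displacement
at one vertex drags a whole cap of its neighbors along. Together with Lemma~\ref{lem:sample} this
prevents $v$ from concentrating.

\begin{lemma}[Uniform integrability]\label{lem:ui}
For every $\kappa>0$ there is $\Lambda\ge1$, independent of $\rho$, such that for all
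$v\in\mathcal V$
\[
\int_{Q_4\cap\{|v|>\Lambda h\}}|v|\dd\mu\le\kappa h+Z.
\]
\end{lemma}
\begin{proof}
Choose finitely many spherical caps $\Gamma_i$ such that for every unit vector $e$ one of them
lies in $\{\theta\cdot e\le-1/2\}$. Apply Lemma~\ref{lem:sample} to the functions
$\varphi_i=\ind_{\Gamma_i}/\sigma(\Gamma_i)$ with a parameter $\kappa_1\le1/4$. Fix an admissible
$\ell\le1/6$ and let $Y_t$ be the sum of the resulting variables. Let $\mathcal B_t$ be the set of
$x\in X\cap Q_4$ with $S^{\varphi_i}_{t,t}1(x)<3/4$ for some $i$. By Mecke's formula and
\eqref{eq:bern}, $\E\mu(\mathcal B_t)\le Ce^{-c\rho t}$.

Let $x\in X\cap Q_4$, $|\theta|=1$, and $y\in X$ with $|y-x-(1-t)\theta|\le t$. Then
$1-2t\le|y-x|\le1$ and $|y-x-\theta|\le2t$, so that \eqref{eq:cable} and $|v|\le1$ imply
\begin{equation}\label{eq:shell}
\theta\cdot\big(v(y)-v(x)\big)\le6t.
\end{equation}
Put $\Lambda_0=4\sup\psi_\ell$. For a dyadic $\lambda\in[\Lambda_0h,1]$ let $t=\ell\lambda$ and
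$f=\ind_{\{|v|>\lambda\}}$. Suppose that $x\in X\cap Q_4\setminus\mathcal B_t$ and
$|v(x)|>4\lambda$, and take the cap $\Gamma_i$ belonging to $e=v(x)/|v(x)|$. For
$\theta\in\Gamma_i$, \eqref{eq:shell} gives $\theta\cdot v(y)<-\lambda$, hence $f(y)=1$.
Therefore
\[
S^{\varphi_i}_{t,t}f(x)=S^{\varphi_i}_{t,t}1(x)\ge\tfrac34,\qquad\text{whereas}\qquad
S^{\varphi_i}_{t,\ell}f(x)\le\frac h\lambda\sup\psi_\ell\le\tfrac14.
\]
By the definition of $Y_t$ it follows that
\[
\mu(Q_4\cap\{|v|>4\lambda\})\le C\kappa_1\,\mu(\{|v|>\lambda\})+4Y_t+\mu(\mathcal B_t).
\]
We multiply by $8\lambda$ and sum over $\lambda$. The left side then dominates the integral in
the statement, with $\Lambda=\max(8\Lambda_0,1)$. The first term on the right contributes at most
$C\kappa_1h$, which is at most $\kappa h$ for small $\kappa_1$. The other terms, summed over all
dyadic $\lambda\le1$, have mean at most $C_*\sum_\lambda\lambda e^{-c_*\rho\lambda}\le C_*/\rho$.
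\end{proof}

Next we pass from \eqref{eq:shell} to an inequality over the whole sphere. Let $\mathcal Q$ be
the finite set of weights $1\pm\theta_i$ and $1\pm\theta_i\theta_j$, all of which take values in
$[0,2]$. Put
\[
G^q_\ell v(x):=\int q(\theta)\,\theta\cdot\big(v_\ell(x+\theta)-v(x)\big)\dd\sigma(\theta),
\qquad x\in X.
\]

\begin{lemma}\label{lem:master}
Let $\kappa>0$ and let $\ell$ be sufficiently small, depending on $\kappa$. If $\rho$ is large,
depending on $\kappa$ and $\ell$, and $X$ is regular in $Q_5$, then for all $v\in\mathcal V$ and
$q\in\mathcal Q$
\[
\int_{Q_2}(G^q_\ell v)_+\dd\mu\le\kappa h+Z.
\]
\end{lemma}
\begin{proof}
It suffices to prove the bound with $C\kappa$ in place of $\kappa<1$. We may assume $h>0$, and
regularity gives $h\le\mu(Q_5)\le C$. Take $\Lambda$ from Lemma~\ref{lem:ui} and let
$K=\{x\in X\cap Q_4:|v(x)|\le\Lambda h\}$ and $K'=X\cap Q_4\setminus K$. Let $\ell$ be admissible
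in Lemma~\ref{lem:sample} for the parameter $\kappa/\Lambda$ and the functions $\varphi=1$ and
$\varphi=q\theta_i$. If $Y_t$ is the sum of the corresponding variables, then for these $\varphi$
and all $f$ as in that lemma
\begin{equation}\label{eq:cut}
\int_{Q_2}|S^\varphi_{t,t}f-S^\varphi_{t,\ell}f|\dd\mu\le C\kappa/\Lambda+Y_t.
\end{equation}
We adapt the shell to $v$ and let $t$ be the dyadic number in $(\gamma h/2,\gamma h]$. Here
$\gamma=\gamma(d,\kappa,\ell)$ is so small that $t\le\ell$, $t\le\kappa h$ and
$t\Lip(\psi_\ell)\le\kappa$. For $b\in\{t,\ell\}$ and $x\in X\cap Q_2$ define
\begin{align*}
F_b(x)&:=\iint q(\theta)\,\psi_b\big(y-x-(1-t)\theta\big)\,\theta\cdot\big(v(y)-v(x)\big)
\ind_K(y)\dd\mu(y)\dd\sigma(\theta)\\
&\phantom{:}=\sum_i\Big[S^{q\theta_i}_{t,b}(v_i\ind_K)(x)-v_i(x)\,S^{q\theta_i}_{t,b}\ind_K(x)\Big].
\end{align*}
By \eqref{eq:reg} we have $\psi_\ell*\mu=1+o(1)$ on $Q_4$. By \eqref{eq:shell},
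$F_t\le12t\,S^1_{t,t}\ind_K$. We use \eqref{eq:cut} for $f=\ind_K$ and $f=v_i\ind_K/(\Lambda h)$
and find
\[
\int_{Q_2\cap K}(F_\ell)_+\dd\mu\le Ct(1+Y_t)+C\Lambda h\,(\kappa/\Lambda+Y_t)
\le C\kappa h+C_*tY_t.
\]
The last term is at most $C_*\sum t'Y_{t'}$, summed over all dyadic $t'\le\ell$. By
Lemma~\ref{lem:sample} this sum is a variable of type $Z$.

Let $F$ be defined like $F_\ell$, but without the factor $\ind_K$. Only points $y\in Q_4$
contribute to it. If $x$ or $y$ lies in $K'$, then
$|v(y)-v(x)|\le2|v(x)|\ind_{K'}(x)+2|v(y)|\ind_{K'}(y)$. By \eqref{eq:reg}, the $\mu$-integral of
$\psi_\ell(y-x-(1-t)\theta)$ over $x\in Q_2$, or over $y\in Q_4$, is at most $2$. Hence
\[
\int_{Q_2}|F-\ind_KF_\ell|\dd\mu\le C\int_{K'}|v|\dd\mu\le C\kappa h+Z.
\]
Finally, $|F-G^q_\ell v|\le2t\Lip(\psi_\ell)h+o(1)|v|$ on $X\cap Q_2$. Adding the three estimates
gives the claim.
\end{proof}

\subsection{A Non-Local Korn Inequality}

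For a function $w:\R^d\to\R^d$ put
\[
L_qw(x):=\int q(\theta)\,\theta\cdot\big(w(x+\theta)-w(x)\big)\dd\sigma(\theta).
\]
These operators annihilate rigid motions. For a $\Z^d$-stationary random field $F$ we write
$\langle F\rangle=\E\int_{[0,1)^d}F\dd x$. This mean is invariant under all translations of $F$.
In particular, convolution with a finite measure is bounded for the norm $\langle|F|\rangle$.

\begin{lemma}\label{lem:korn}
Let $w$ be a measurable random field with $\Z^d$-stationary increments whose oscillation on $Q_1$
has finite mean. Then
\[
\E\min_{r\text{ rigid}}\|w-r\|_{L^1(Q_4)}\le C\sum_{q\in\mathcal Q}\langle|L_qw|\rangle.
\]
\end{lemma}
\begin{proof}
By linearity in $q$, the right side also controls $L_qw$ for $q=\theta_i$ and
$q=\theta_i\theta_j$. Almost surely $w$ grows at most polynomially, which justifies the
convolutions below. Let $e(w)$ be the symmetric part of the distributional gradient. Since
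$\theta\cdot(w(x+\theta)-w(x))=\int_0^1\theta^Te(w)(x+s\theta)\theta\dd s$, the matrix
$(L_{\theta_i\theta_j}w)_{ij}$ equals $\mathsf B*e(w)$ for a compactly supported measure
$\mathsf B$ with values in the linear maps on symmetric matrices. Its Fourier transform at the
origin is $E\mapsto\int(\theta^TE\theta)\,\theta\theta^T\dd\sigma$, which is positive definite.
Fix a real Schwartz function $\chi$ such that $\hat\chi=1$ near the origin and $\hat\chi$ has
compact support in the set where $\hat{\mathsf B}$ is invertible.

Then $e(\chi*w)$ and its first derivatives are convolutions of $(L_{\theta_i\theta_j}w)_{ij}$
with Schwartz kernels. Every second derivative of $\chi*w$ is a linear combination of first
derivatives of $e(\chi*w)$. Applying Poincar\'e's inequality twice on $Q_4$ proves the claim with
$\chi*w$ in place of $w$ on the left side.

It remains to bound $\langle|w-\chi*w|\rangle$. With the matrix-valued measure
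$\mathsf M=d\,\theta\theta^T\sigma$ we have $\mathsf M*w-w=d\,(L_{\theta_i}w)_i$. The matrix
$I-\hat{\mathsf M}(\xi)=d\int\theta\theta^T(1-\cos(\theta\cdot\xi))\dd\sigma$ is positive definite
for $\xi\neq0$. Moreover, $\hat{\mathsf M}$ and all its derivatives are $O(|\xi|^{-(d-1)/2})$, as
for every smooth density on the sphere. Consider
\[
(1-\hat\chi)(I-\hat{\mathsf M})^{-1}=(1-\hat\chi)\sum_{j<J}\hat{\mathsf M}^j
+(1-\hat\chi)\hat{\mathsf M}^J(I-\hat{\mathsf M})^{-1}.
\]
For large $J$ all derivatives of the last term are integrable. The left side is therefore the
Fourier transform of a finite measure $\mathsf m$ with finite moments of all orders. The identity
$w-\chi*w=\mathsf m*(w-\mathsf M*w)$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigid}}

Write $1/N_\rho(I)=1+\varepsilon$ with $\varepsilon\ge0$. The map
$v=(1+\varepsilon)\bu_I-\mathrm{id}$ on $\cC$ is $2$-Lipschitz, satisfies \eqref{eq:cable}, and has
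stationary increments and slope $\varepsilon I$. We have to show that $\varepsilon\le C/\rho$.

\medskip\noindent\textbf{Step 1: Interpolation.}
To use \eqref{eq:tails} with constants independent of $\rho$, let $X_0\subset X$ be an
independent thinning of intensity $2\rho_c$. Let $\cC_0\subset\cC$, $p_0$ and $T_0$ be its
infinite component, projection and distance. Call $a\in\Z^d$ \emph{good} if $X$ is regular in
$a+Q_{\lceil\rho\rceil}$ and $|p_0(a)-a|\le\rho/2$. This fails with probability at most
$Ce^{-c\sqrt\rho}$. If $a$ is good, every grid cell in $a+Q_{\lceil\rho\rceil}$ is occupied. Any two
points $x,y$ of $X$ in this cube then have graph distance at most $2|x-y|+1$. They belong to $\cC$
because $p_0(a)$ does.

Let $\ell\le1/4$ be a parameter, to be fixed in Step 2. For $x\in a+[0,1)^d$ we define
\[
w(x):=\int\psi_\ell(y-x)\,\pi_x(y)\,v(y)\dd\mu(y)\quad\text{if $a$ is good},\qquad
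w(x):=v(p_0(a))\quad\text{otherwise}.
\]
Here $\pi_x$ is the affine function for which the integral reproduces the value at $x$ of every
affine function. For Lebesgue measure in place of $\mu$ it would be the constant $1$. By
\eqref{eq:reg} the two Gram matrices differ by $o(1)$, so $\pi_x$ exists and $\pi_x=1+o(1)$ on
$B_\ell(x)$.

The field $w$ has $\Z^d$-stationary increments. The difference $w(x)-v(p_0(a))$ is stationary
and bounded by $C\rho$. By \eqref{eq:tails} for $T_0$, the oscillation of $w$ on $Q_2$ thus has
$L^2(\P)$-norm at most $C\rho$. For $z\in\Z^d$, Birkhoff's theorem gives
\begin{equation}\label{eq:birk}
\langle w(\cdot+z)-w\rangle=\E\big[v(p_0(z))-v(p_0(0))\big]
=\lim_{n\to\infty}\tfrac1n\,v(p_0(nz))=\varepsilon z.
\end{equation}
The left side is additive and locally bounded in $z\in\R^d$, so it equals $\varepsilon z$ for all
$z$. Hence
\begin{equation}\label{eq:mean}
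\langle L_qw\rangle=\varepsilon\int q\dd\sigma\ge\varepsilon/2,\qquad q\in\mathcal Q.
\end{equation}

Let $\mathcal G$ be the event that all points of $\Z^d\cap Q_5$ are good. Put
\[
h_j:=\ind_{\mathcal G}\min_{r\text{ rigid}}\int_{Q_j}|v-r|\dd\mu\quad(j=2,5),\qquad H:=\E h_5,
\]
and let $r_5$ be optimal for $h_5$. On $\mathcal G$ the oscillation of $v$ on $X\cap Q_5$ is at
most $C$, so $h_5\le C$. By regularity, the $L^1(\mu)$-norm of an affine map on any unit lattice
cube in $Q_5$ is comparable to its supremum on $Q_5$. We cover $Q_5$ by the cubes $a+Q_2$ with
$a\in\Z^d\cap Q_3$ and compare the optimal rigid motions on overlaps. This gives
$h_5\le C\sum_ah_2\circ\tau_a$ outside an event of probability $Ce^{-c\sqrt\rho}$, and therefore
\begin{equation}\label{eq:chain}
H\le C\,\E h_2+C/\rho.
\end{equation}
Suppose that $\mathcal G$ holds, that $r$ is rigid, and that $\tilde v=(v-r)\ind_{Q_5}$ satisfies
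$h(\tilde v)\le Ch_5$. Then $|\tilde v|\le C$, so a fixed multiple of $\tilde v$ lies in
$\mathcal V$. By homogeneity, Lemma~\ref{lem:master} applies to $\tilde v$. Since the
interpolation reproduces $r$, we also have
\begin{equation}\label{eq:interp}
\sup_{Q_4}|w-r-\tilde v_\ell|\le o(1)\,h_5.
\end{equation}

\medskip\noindent\textbf{Step 2: The interpolant controls $H$.}
Let $\kappa>0$ and let $\ell$ be as in Lemma~\ref{lem:master}. Let $r$ be a rigid motion which
minimizes $\|w-r\|_{L^1(Q_4)}$, and call the minimum $\omega$. We work on $\mathcal G$. Using
\eqref{eq:interp} for $r_5$ we get $\|w-r_5\|_{L^1(Q_4)}\le2h_5$. Hence
$\|r-r_5\|_{L^1(Q_4)}\le4h_5$, and $\tilde v=(v-r)\ind_{Q_5}$ satisfies $h(\tilde v)\le Ch_5$.
For $q=1\pm\theta_i$ we have $\int q\,\theta\dd\sigma=\pm e_i/d$, so that
\[
|\tilde v(x)|\le C\sum_{q\in\mathcal Q}\big(G^q_\ell\tilde v(x)\big)_+
+C\int|\tilde v_\ell(x+\theta)|\dd\sigma(\theta).
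\]
We integrate over $Q_2$ with respect to $\mu$. The last term has supremum and Lipschitz constant
at most $C_*h_5$, so \eqref{eq:reg} lets us integrate it with respect to Lebesgue measure
instead. With Lemma~\ref{lem:master} and \eqref{eq:interp} this yields
\[
h_2\le C\omega+(C\kappa+o(1))h_5+Z.
\]
The constants $C$ do not depend on $\kappa$ or $\ell$. We take expectations, use
\eqref{eq:chain}, and fix $\kappa$ so small that the term containing $H$ can be absorbed. We then
fix $\ell$, which from now on is a constant depending only on $d$. By Lemma~\ref{lem:korn}, for
large $\rho$,
\begin{equation}\label{eq:A}
H\le C\,\E\omega+C/\rho\le C\sum_{q\in\mathcal Q}\langle|L_qw|\rangle+C/\rho.
\end{equation}

\medskip\noindent\textbf{Step 3: A small multiple of $H$ controls the interpolant.}
We use Lemma~\ref{lem:master} again, now with parameters $\kappa'$ and $\ell'\le\kappa'$ and for
$\tilde v=(v-r_5)\ind_{Q_5}$. On $\mathcal G$ and for $x_0\in[0,1)^d$ it gives
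\[
\int\psi_\ell(x_0-x)\,G^q_{\ell'}\tilde v(x)\dd\mu(x)\le C\kappa'h_5+Z.
\]
In the part of the integrand containing $\tilde v_{\ell'}$ we replace $\mu$ by Lebesgue measure,
which costs $o(1)h_5$ by \eqref{eq:reg}. The left side becomes
\[
\int q(\theta)\,\theta\cdot\big((\psi_{\ell'}*\tilde v_\ell)(x_0+\theta)-\tilde v_\ell(x_0)\big)
\dd\sigma(\theta).
\]
As $\Lip(\tilde v_\ell)\le Ch_5$, this differs from $L_q\tilde v_\ell(x_0)$ by at most
$C\ell'h_5$. By \eqref{eq:interp} and $L_qr_5=0$ we conclude that
$L_qw(x_0)\le(C\kappa'+o(1))h_5+Z$ on $\mathcal G$. By the Cauchy--Schwarz inequality, the
complement of $\mathcal G$ contributes at most $C\rho e^{-c\sqrt\rho}$ to
$\langle(L_qw)_+\rangle$. For large $\rho$ we thus obtain, using \eqref{eq:mean},
\begin{equation}\label{eq:B}
\varepsilon/2+\langle|L_qw|\rangle\le2\langle(L_qw)_+\rangle\le C\kappa'H+C_*/\rho.
\end{equation}
We insert \eqref{eq:B} into \eqref{eq:A} and fix $\kappa'$ small, depending only on $d$. Since
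$H$ is finite, this gives $H\le C/\rho$, and then \eqref{eq:B} gives $\varepsilon\le C/\rho$.\qed

\section{Asymptotics of the Limit Norm}\label{sec:rates}

\subsection{Upper Bound}

We improve a linear map by adding a small multiple of a map which moves along each edge by no
more than a multiple of the slack of that edge.

\begin{lemma}\label{lem:upper}
Let $|A|=1$ and let $\delta>0$ satisfy $\rho\int_{B_1}e^{-(1-|Az|)/\delta}\dd z\le e^{-2}$. Then
$N_\rho(A)\le(1+\delta/\sqrt d)^{-1}$.
\end{lemma}
\begin{proof}
Give the edge between neighbors $x,y$ the weight $(1-|A(x-y)|)/\delta$, and let $d_A$ be the
resulting path distance on $\cC$. Let $b=(d+2)\log R$. By Markov's inequality and Mecke's formula,
the expected number of self-avoiding paths which start in $B_R$, have $j$ edges, and have weight
at most $j-b$ is bounded by $\rho|B_R|e^{j-b}e^{-2j}$. This is summable over $j$ and integers $R$.
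So almost surely, for large $R$,
\[
|x-y|\le d_A(x,y)+b\qquad\text{for all }x,y\in\cC\cap B_R.
\]
Define $F:\cC\cap B_R\to\R^d$ by McShane's formula
$F_i(x)=\min_{y\in\cC\cap B_R}(y_i+d_A(x,y))$. Then $x_i-b\le F_i(x)\le x_i$, and with
$\beta=\delta/\sqrt d$ we have $\beta|F(x)-F(y)|\le1-|A(x-y)|$ for neighbors. The map
$x\mapsto A(x+\beta F(x))/(1+\beta)$ is therefore $(1+\beta)^{-1}$-Lipschitz, and it differs from
$Ax$ by $O(\log R)$. We take $R$ of order $1/s_n$ with $\Omega/s_n\subset B_R$, rescale, and apply
Lemma~\ref{lem:liminf}.
\end{proof}

\subsection{Lower Bound}

For a projection of rank $k$ we restrict the graph to a thin slab, in which it contains a copy of
a $k$-dimensional random geometric graph.

\begin{lemma}\label{lem:lower}
For $1\le k\le d$ and large $\rho$ we have $N_\rho(P_k)\ge1-C\rho^{-2/(d-k+2)}$.
\end{lemma}
\begin{proof}
Let $\delta=\rho^{-2/(d-k+2)}$, $\beta=\sqrt{1-d\delta}$ and
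$\Sigma=\R^k\times[0,\sqrt\delta]^{d-k}$. Then $X'=\beta^{-1}P_k(X\cap\Sigma)$ is a Poisson
process in $\R^k$ of intensity $\rho'=\beta^k\rho\,\delta^{(d-k)/2}=\beta^k/\delta$. Neighbors in
$X'$ come from neighbors in $X$.

\medskip\noindent\textbf{Case 1:} $k\ge2$. The infinite component of $X'$ lifts into $\cC$. The
corrector $\bu_{P_k}$ induces on it an $N_\rho(P_k)$-Lipschitz map of slope $\beta I$. By
\eqref{eq:char} and Proposition~\ref{prop:rigid}, both in dimension $k$,
\[
N_\rho(P_k)\ge\beta(1-C/\rho')\ge1-C\delta.
\]

\noindent\textbf{Case 2:} $k=1$. Now $X'$ has no infinite component, and we use a greedy path
instead. Let $n=\lceil\rho^2\rceil$. Put $x_0=0$ and $x_{i+1}=x_i+1-\zeta_i$, where $\zeta_i$ is the
minimum of $1/4$ and the distance from $x_i+1$ to the next point of $X'$ on its left. The
$\zeta_i$ are read off from successive disjoint intervals. They are thus i.i.d., with mean at
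most $1/\rho'$. By Wald's identity, the first index $J$ with $x_J\ge n/\beta$ satisfies
$\E J\le(n/\beta+1)/(1-1/\rho')\le n(1+C\delta)$.

We use the notation of Step 1 above. Let $\mathcal H$ be the event that $0$ and $ne_1$ are good
and that every interval of length $1/4$ in $[0,2n]$ meets $X'$. The probability of its complement
decays faster than any power of $\rho$. Let $D$ be the graph distance in $\cC$ between $p_0(0)$
and $p_0(ne_1)$. On $\mathcal H$ the points $x_1,\dots,x_J$ lift to a path in $X$ whose ends are
within distance $C$ of $0$ and $ne_1$, so $D\le J+C\rho$. In any case $D\le T_0(0,ne_1)$, which has
$L^2(\P)$-norm at most $Cn$. Since $\rho/n\le\delta$, we get $\E D\le n(1+C\delta)$. As in
\eqref{eq:birk},
\[
n=\E\big[\bu_{P_1}(p_0(ne_1))-\bu_{P_1}(p_0(0))\big]\le N_\rho(P_1)\,\E D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $|A|=1$ and let the singular value $1$ have multiplicity $k$. Lemma~\ref{lem:lower} and
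\eqref{eq:mult} give $1-N_\rho(A)\le C\rho^{-2/(d-k+2)}$.

For the other bound write $z=(z',z'')$, where $z'$ is the component in the $k$-dimensional
eigenspace of $A^TA$ for the eigenvalue $1$. Then $|Az|^2\le|z|^2-c_A|z''|^2$ with $c_A>0$. If
$|z|\le1$ and $1-|Az|\le t$, it follows that $|z''|^2\le C_At$ and $1-C_At\le|z'|^2\le1$. The set
of such $z$ has volume at most $C_At^{(d-k+2)/2}$, and hence
\[
\int_{B_1}e^{-(1-|Az|)/\delta}\dd z\le C_A\,\delta^{(d-k+2)/2}.
\]
So Lemma~\ref{lem:upper} applies with $\delta$ equal to a small multiple of $\rho^{-2/(d-k+2)}$.
Finally, the exponent $2/(d-k+2)$ is strictly increasing in $k$, which gives \eqref{eq:strict}
after enlarging $\rho_0$.
\end{proof}

\begin{remark}[Comparison with the time constant]\label{rem:time}
Let $\mathsf t_\rho=\lim_{|x|\to\infty}T(0,x)/|x|$. The corrector $\bu_{P_1}$ shows that
$\mathsf t_\rho N_\rho(P_1)\ge1$. By \cite{YCG}, relative deviations of the graph distance from
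$\mathsf t_\rho|x-y|$ have probability exponentially small in $|x-y|$. Hence
$T(x,y)=\mathsf t_\rho|x-y|+o(R)$ uniformly on $B_R$, and the function
$\min_{y\in\cC\cap B_R}(y_1+T(\cdot,y)/\mathsf t_\rho)$ gives the reverse inequality, as in
Lemma~\ref{lem:upper}. Thus $\mathsf t_\rho=1/N_\rho(P_1)$. The map $x\mapsto\mathsf t_\rho x$ from
$\cC$ to $\R^d$ is an isometry up to sublinear errors. Nevertheless, for large $\rho$ every map at
sublinear distance from it has Lipschitz constant at least
$N_\rho(I)/N_\rho(P_1)\ge1+c\rho^{-2/(d+1)}$.
\end{remark}

\section{Application to Multi-Class Learning}\label{sec:app}

Different norms could still have the same minimizers. We now show that \eqref{eq:strict} rules
this out for the labels of Theorem~\ref{thm:fail}. The reason is that near an isometry it pays to
stretch slightly in some directions if one can compress strongly in another.

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
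By Theorem~\ref{thm:gamma} it suffices to show that no $L$-Lipschitz extension minimizes
$\cE_\cons$. Let $k\ge2$ be the dimension of the affine hull of $\cO$. After dividing $g$ by $L$
and applying isometries of $\R^d$ and $\R^m$, we may assume that $L=1$,
$\cO\subset\R^k\times\{0\}$ and $g=P_k$ on $\cO$, where $\R^k\subset\R^m$. In particular, $P_k$ is
a $1$-Lipschitz extension. Write $N_j=N_\rho(P_j)$.

\medskip\noindent\textbf{Step 1: Every $1$-Lipschitz extension $u$ has $\cE(u)\ge N_k$.}
For a convex combination $x=\sum_o\alpha_oo$ we have
\[
|u(x)-P_kx|^2+\sum_o\alpha_o|x-o|^2=\sum_o\alpha_o|u(x)-g(o)|^2\le\sum_o\alpha_o|x-o|^2.
\]
So $u=P_k$ on the convex hull of $\cO$, which contains a set $Q\times\{0\}$ with a cube
$Q\subset\R^k$. Let $A$ be a cluster point, as $\delta\to0$, of the means of $Du$ over
$Q\times[0,\delta]^{d-k}$. Then $N_\rho(A)\le\cE(u)$, $|A|\le1$, and $Ae_i=e_i$ for $i\le k$. By
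\eqref{eq:mult}, $N_\rho(A)\ge N_k$.

\medskip\noindent\textbf{Step 2: Some extension has energy less than $N_k$.}
By \eqref{eq:strict}, $\beta:=1-N_{k-1}/N_k$ lies in $(0,1)$. Let $B\in\R^{k\times k}$ have
singular values $b_1\ge\dots\ge b_k$. Up to orthogonal maps, $BP_k$ equals
$b_kP_k+\sum_{j<k}(b_j-b_{j+1})P_j$, whence
\begin{equation}\label{eq:pucci}
N_\rho(BP_k)\le b_kN_k+(b_1-b_k)N_{k-1}=N_k\big((1-\beta)b_1+\beta b_k\big).
\end{equation}
Let $K=P_k\overline\Omega$ and regard $\cO$ as a subset of $K$. There is a smooth function $\phi$
on $\R^k$ whose only critical points in $K$ are non-degenerate minima at the points of $\cO$. We
obtain it by the construction used for Carleman weights in \cite{FI}. Take a Morse function with
such minima and an open ball $U\supset K$. The function has finitely many critical points in
$U\setminus\cO$. As $k\ge2$, a diffeomorphism with compact support in the connected set
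$U\setminus\cO$ moves them into $U\setminus K$.

For $\Phi=e^{\alpha\phi}$ we have
$D^2\Phi=\alpha\Phi\,(D^2\phi+\alpha\nabla\phi\nabla\phi^T)$. On a neighborhood of $\cO$ this
matrix is positive definite for every $\alpha>0$. On the rest of $K$, the smallest eigenvalue of
the bracket is bounded from below, while the largest tends to infinity uniformly as
$\alpha\to\infty$. For a large $\alpha$ there is thus $c_0>0$ with
\[
(1-\beta)\lambda_{\min}(D^2\Phi)+\beta\lambda_{\max}(D^2\Phi)\ge c_0\qquad\text{on }K.
\]
The map $u(x)=P_kx-\delta\nabla\Phi(P_kx)$ agrees with $g$ on $\cO$. For small $\delta>0$ the
matrix $B=I-\delta D^2\Phi$ is positive definite on $K$, with $b_1=1-\delta\lambda_{\min}(D^2\Phi)$
and $b_k=1-\delta\lambda_{\max}(D^2\Phi)$. Now \eqref{eq:pucci} gives
$\cE(u)\le N_k(1-c_0\delta)<N_k$.
\end{proof}

\begin{remark}[Size of the effect]
By \eqref{eq:ideal} and \eqref{eq:mult} we have $N_\rho(P_1)|A|\le N_\rho(A)\le|A|$. For
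arbitrary labels, Kirszbraun's theorem and Theorem~\ref{thm:rates} then show that every limit $u$
of discrete minimizers satisfies $\Lip(u)\le(1+C\rho^{-2/(d+1)})\Lip(g)$ for large $\rho$. So the
excess in Theorem~\ref{thm:fail} persists however many data points are added at a fixed degree,
but it tends to zero as the degree grows.
\end{remark}

\section{Conclusion and Future Work}

At bounded degree, the continuum limit of vector-valued Lipschitz learning is not the Lipschitz
constant for the limit of the graph distance. It is governed by a matrix norm whose values on
projections of rank $1,\dots,d$ approach one at $d$ different rates, and this changes the
minimizers already for three classes.

We proved \eqref{eq:strict} only for large $\rho$, and we do not know whether it holds for all
$\rho>\rho_c$. It is also open whether $\rho^{2/(d-k+2)}(1-N_\rho(P_k))$ converges. Finally, we
have treated only the flat kernel, uniformly distributed data, convex domains and finite label
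sets. For other kernels, counting nearly extremal edges suggests that the exponents also depend on
the behavior of $t\,\eta(t)$ near its maximum.

\begin{thebibliography}{99}\small
\bibitem{AS} S.~N. Armstrong, P.~E. Souganidis. Stochastic homogenization of $L^\infty$
variational problems. \emph{Adv. Math.} 229 (2012).
\bibitem{BHNS} M.~Ba\v c\'ak, J.~Hertrich, S.~Neumayer, G.~Steidl. Minimal Lipschitz and
$\infty$-harmonic extensions of vector-valued functions on finite graphs. arXiv:1903.04873.
\bibitem{BC} A.~Braides, M.~Caroccia. Asymptotic behavior of the Dirichlet energy on Poisson
point clouds. \emph{J. Nonlinear Sci.} 33 (2023).
\bibitem{BGP} A.~Briani, A.~Garroni, F.~Prinari. Homogenization of $L^\infty$ functionals.
\emph{Math. Models Methods Appl. Sci.} 14 (2004).
\bibitem{BCR1} L.~Bungert, J.~Calder, T.~Roith. Uniform convergence rates for Lipschitz learning
on graphs. \emph{IMA J. Numer. Anal.} 43 (2023).
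\bibitem{BCR2} L.~Bungert, J.~Calder, T.~Roith. Ratio convergence rates for Euclidean
first-passage percolation: applications to the graph infinity Laplacian. arXiv:2210.09023.
\bibitem{Cal} J.~Calder. Consistency of Lipschitz learning with infinite unlabeled data and
finite labeled data. \emph{SIAM J. Math. Data Sci.} 1 (2019).
\bibitem{CLHJV} C.~F. Coletti, L.~R. de Lima, A.~Hinsen, B.~Jahnel, D.~Valesin. Limiting shape
for first-passage percolation models on random geometric graphs. arXiv:2109.07813.
\bibitem{DDHM} V.~Dani, J.~D\'iaz, T.~P. Hayes, C.~Moore. Reconstruction of random geometric
graphs: breaking the $\Omega(r)$ distortion barrier. arXiv:2107.14323.
\bibitem{DEZ} L.~D'Elia, M.~Eleuteri, E.~Zappale. Homogenization of supremal functionals in the
vectorial case (via $L^p$-approximation). arXiv:2310.01175.
\bibitem{DMPP} J.~D\'iaz, D.~Mitsche, G.~Perarnau, X.~P\'erez-Gim\'enez. On the relation between
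graph distance and Euclidean distance in random geometric graphs. arXiv:1404.4757.
\bibitem{DGM} K.~Dubin, C.~Gorski, M.~Michelen. The geometry of the giant component of random
geometric graphs. arXiv:2606.01627.
\bibitem{DG} M.~Duerinckx, A.~Gloria. Stochastic homogenization of nonconvex unbounded integral
functionals with convex growth. \emph{Arch. Ration. Mech. Anal.} 221 (2016).
\bibitem{FI} A.~V. Fursikov, O.~Yu. Imanuvilov. \emph{Controllability of Evolution Equations}.
Seoul National University, 1996.
\bibitem{Kri} A.~Krishnan. Variational formula for the time constant of first-passage
percolation. \emph{Comm. Pure Appl. Math.} 69 (2016).
\bibitem{KRSS} R.~Kyng, A.~Rao, S.~Sachdeva, D.~A. Spielman. Algorithms for Lipschitz learning on
graphs. \emph{Conference on Learning Theory}, 2015.
\bibitem{LT} M.~Ledoux, M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{MRV} M.~Menshikov, K.~Rybnikov, S.~Volkov. Loss of tension in an infinite membrane with
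holes distributed by Poisson law. arXiv:math/9909187.
\bibitem{RB} T.~Roith, L.~Bungert. Continuum limit of Lipschitz learning on graphs.
\emph{Found. Comput. Math.} 23 (2023). arXiv:2012.03772.
\bibitem{RV} M.~Rudelson, R.~Vershynin. Sampling from large matrices: an approach through
geometric functional analysis. \emph{J. ACM} 54 (2007).
\bibitem{SS} S.~Sheffield, C.~K. Smart. Vector-valued optimal Lipschitz extensions.
\emph{Comm. Pure Appl. Math.} 65 (2012).
\bibitem{YCG} C.-L. Yao, G.~Chen, T.-D. Guo. Large deviations for the graph distance in
supercritical continuum percolation. \emph{J. Appl. Probab.} 48 (2011).
\bibitem{ZP} V.~V. Zhikov, A.~L. Piatnitski. Homogenization of random singular structures and
random measures. \emph{Izv. Math.} 70 (2006).
\end{thebibliography}

\end{document}
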